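# Fair Sortition Made Transparent at Almost No Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A citizens' assembly can be selected transparently by publishing $m$ quota-satisfying panels and drawing one of them in a public lottery. For panels of size $k$, this may lower the minimum selection probability by $\Theta(\sqrt k)/m$, yet the losses observed on real data are at most about $2/m$. We show that losses of the smaller order are the rule. For smoothed pools, and panels of size near-linear in the number of quotas, a uniform lottery matches every Leximin-optimal selection probability to within $(1+\varepsilon)/m$, provided that the quotas allow everyone a constant fraction of the average probability. No quota is relaxed, the required panel size does not depend on $m$, and the constant 1 is optimal. The lottery also comes with a short certificate that no selection algorithm is appreciably fairer. These results follow from an integer decomposition theorem for quota systems. We also show that having few features cannot explain the observed losses: three features can force a loss of $\Omega(\sqrt k)/m$, and $O_\varepsilon(\log k)$ binary features can force $k^{1/2-\varepsilon}/m$.

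## 1 Introduction

The members of a *citizens' assembly* are drawn at random from a pool of $n$ volunteers. The resulting panel must have $k$ members and meet quotas on features such as age and education. Subject to these quotas, modern selection algorithms make the volunteers' selection probabilities as equal as possible [8]. To let the public see these probabilities, Flanigan, Kehne and Procaccia [10] studied selection by *uniform lottery*, in which organizers publish a list of $m$ feasible panels and draw one of them live.

Some fairness must be lost, because every probability becomes a multiple of $1/m$. Flanigan et al. [10] proved that no probability needs to change by more than $k/m$, and that changes of $\Omega(\sqrt k)/m$ are sometimes necessary. The recent proof of the Beck–Fiala conjecture [13] closes this gap at $\Theta(\sqrt k)/m$.[^1] Their experiments look very different. On eleven real instances, the minimum selection probability fell by at most $2.1/m$.

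The known bounds do not account for this. Those of [10] are $O(1)/m$ only if there is one feature, a bounded number of distinct feature vectors, or $\Omega(k)$ copies of each. Later work extends the rounding guarantees to another fairness objective [2], or samples the list independently, with error $O(\sqrt{\log n/m})$ [6]. On the other side, the lower bound of [10] uses exponentially many features, which leaves room to suspect that a small number of features is what helps. We therefore ask:

> *When does transparency cost no more than rounding each probability to a multiple of $1/m$?* And, *is it enough to have few features?*

**Results and Contributions.** In Section 2 we define the *diversity* of a vector of selection probabilities. It measures how far the features of the pool are from obeying a linear or modular relation. Let $d$ be the number of independent quota counts.

In Section 3 we prove our main result. Suppose that the probabilities meet the quotas *in expectation* and have diversity at least $Cd\log n$. If they are multiples of $1/m$, then some uniform lottery over $m$ feasible panels realizes them exactly (Theorem 3.1). With diversity $Cd\log n/\varepsilon$, arbitrary probabilities are realized to within $(1+\varepsilon)/m$ (Theorem 3.2). Smoothed pools supply the required diversity. We then answer the second question negatively. With $d$ binary features the worst-case loss is $2^{\Theta(d)}/m$ (Theorem 3.3), and three many-valued features are as bad as any number (Theorem 3.4).

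In Section 4 we derive the consequences for fairness in smoothed pools. The Maximin loss is below $(1+\varepsilon)/m$, and the Nash Welfare loss decays as $1/m^2$. Observers can moreover check near-optimal Maximin fairness by elementary arithmetic. The lack of such a check is the main limitation discussed in [10].

Our methods have several predecessors. Fourier analysis has been used to find a single exactly balanced subset in symmetric systems [15] and in random ones [14, 11, 19, 1, 4]. Flanigan et al. [9] round probabilities to a single panel that meets its targets approximately. A lottery, however, needs $m$ exactly feasible panels whose memberships add up correctly. The closest result we know is due to Lovett, Rao and Vardy [17], who partition a highly symmetric set of vectors into $m$ balanced parts. Their theorem needs parts of size at least of order $d^6m^5$, which excludes the regime $m\gg k$ used by lotteries. Our theorem assumes no symmetry, allows arbitrary multiplicities, and has a threshold independent of $m$.

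[^1]: Add an all-ones row to the individual–panel incidence matrix, round using [13, 16], and then add or delete $O(\sqrt k)$ panels.

## 2 Model

**Panel Selection Problem.** We follow [10]. The pool is $[n]$, with $n\ge2$. Each feature $f\in F$ maps the pool to a finite set $\Omega_f$, and each value $v\in\Omega_f$ has integer quotas $l_{f,v}\le u_{f,v}$. We call $\pi\in[0,1]^n$ *fractionally feasible* if

$$\sum_i\pi_i=k,\qquad l_{f,v}\le\sum_{i:f(i)=v}\pi_i\le u_{f,v}\quad\text{for all }f,v.$$

A *feasible panel* is a set whose indicator vector is fractionally feasible. The *marginals* of a distribution $p$ over feasible panels are its individual selection probabilities, and vectors that arise in this way are *realizable*. Realizable vectors are fractionally feasible, but the converse can fail.

**Uniform Lotteries and Fairness.** A *uniform lottery* $\bar p$ is the uniform distribution on a list of $m$ feasible panels, with repetitions allowed. We write $\bar\pi$ for its marginals. The objectives are $\mathrm{Maximin}(p)=\min_i\pi_i$ and $\mathrm{NW}(p)=(\prod_i\pi_i)^{1/n}$. Leximin maximizes the increasingly sorted vector of marginals lexicographically. The *loss* of $\bar p$ is its shortfall from an optimal unrestricted distribution $p^*$.

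**Diversity.** Choose one reference value of each feature, and let $d=\sum_f(|\Omega_f|-1)\ge1$. The *profile* $a_i\in\{1\}\times\{0,1\}^d$ of individual $i$ consists of a 1 followed by the indicators of the non-reference values. Let $A$ be the matrix with columns $a_i$. The vector $Ax$ determines the size and all feature counts of $x$.

Write $\|x\|_{\mathbb T}$ for the distance from a real number $x$ to the nearest integer. A *test* is a vector $\omega=(\phi,\theta)\in\mathbb R\times\mathbb R^d$ with $\sum_j\|\theta_j\|_{\mathbb T}^2\ge1/16$. With $w(x)=x(1-x)$, define

$$g_i(\omega)=\|\langle\omega,a_i\rangle\|_{\mathbb T}^2,\qquad E_\omega(\pi)=\sum_i w(\pi_i)g_i(\omega),\qquad \mathrm{div}(\pi)=\min_{\text{tests }\omega}E_\omega(\pi).$$

For example, a test with entries in $\{0,1/2\}$ describes a parity relation among feature values. Then $E_\omega$ is a weighted count of the individuals who violate it. People who are always or never selected have weight zero, since they offer no flexibility.

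**Smoothed Pools.** A random pool is *$\delta$-smoothed* if its members' feature vectors are independent, and each is drawn from a mixture of product distributions that give every value of every feature probability at least $\delta$. Different members may have different distributions. This covers adversarial pools perturbed by independent noise, as well as populations whose features are correlated through hidden classes.

## 3 Theoretical Bounds on Marginal Discrepancy

Throughout, $C,C',C'',C_0,C_1$ are sufficiently large absolute constants. Proofs for Sections 3.1 and 3.2 are in Appendix A, and proofs for Section 3.3 are in Appendix B.

### 3.1 Upper Bounds for Diverse Marginals

**Theorem 3.1.** *Let $\pi$ be fractionally feasible with $\mathrm{div}(\pi)\ge Cd\log n$. If $m\pi$ is integral, then some uniform lottery over $m$ feasible panels has marginals exactly $\pi$.*

**Theorem 3.2.** *Let $0<\varepsilon\le1/2$, and let $\pi$ be fractionally feasible with $\mathrm{div}(\pi)\ge Cd\log n/\varepsilon$. For every $m\ge3$, some uniform lottery over $m$ feasible panels satisfies*

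$$\|\pi-\bar\pi\|_\infty<\frac{1+\varepsilon}{m}.$$

*Every quota, and every bound $0\le\pi_i\le1$, that is tight at $\pi$ is also tight at $\bar\pi$. Moreover, $\pi$ is realizable.*

Both theorems allow exact quotas, $l_{f,v}=u_{f,v}$. To prove them, we first decide how many of the $mk$ seats each person receives, and then divide these seats recursively into panels. The difficulty is that an exact division might use up the diversity needed for later divisions. We show that the proportion of diversity lost in dividing $m$ panels can be kept to $O(m^{-1/2})$. These losses are summable along every branch of the recursion, so the threshold does not depend on $m$.

The next three lemmas apply to any list of profiles, and we assume $d\le n$, as the hypotheses of both theorems imply. The first is a two-way balancing statement in the tradition of [15, 14, 11, 19, 1]. It serves only as a tool, and we prove it in the form we need.

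**Lemma 3.1.** *Let $a_1,\dots,a_t$ be profiles, $t\le4n$, with $\sum_jg_j(\omega)\ge C_0d\log n$ for every test $\omega$. Let $r\in\{0,\pm1\}^{d+1}$ satisfy $r\equiv\sum_ja_j\pmod 2$. Then independent uniform signs $\sigma_j$ satisfy $\Pr[\sum_j\sigma_ja_j=r]\ge n^{-C_0d}$.*

It suffices to track finitely many tests. Cut $Q=[-\frac12,\frac12]^{d+1}$ into cubes of side $1/(2n(d+1))$, and form $\mathcal N$ by choosing one test from each cube that contains a test. Then $|\mathcal N|=n^{O(d)}$. The function $\|\cdot\|_{\mathbb T}^2$ is periodic and 1-Lipschitz, so for any list of at most $2n$ profiles,

$$\min_{\text{tests }\omega}\sum_ig_i(\omega)\ \ge\ \min_{\omega\in\mathcal N}\sum_ig_i(\omega)-1.\tag{3.1}$$

Put

$$D(y)=\min_{\omega\in\mathcal N}E_\omega(y)\ge\mathrm{div}(y),\qquad\Lambda=C_1d\log n,\qquad\beta=\prod_{j\ge1}(1-2^{-j/2})>0.$$

In the next two lemmas, $A$ has $n'\le2n$ columns and $c\in[-1,1]^{n'}$ is arbitrary.

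**Lemma 3.2 (Halving).** *Let $z\in\{0,\dots,2M\}^{n'}$, and suppose that $y=z/(2M)$ has $D(y)\ge\Lambda$. Let $r\in\{0,\pm1\}^{d+1}$ satisfy $r\equiv Az\pmod2$. Then $z=z^++z^-$ for some $z^\pm\in\{0,\dots,M\}^{n'}$ with $A(z^+-z^-)=r$, such that $y^\pm=z^\pm/M$ satisfy, for all $\omega\in\mathcal N$,*

$$\Big(1-\frac1{\sqrt M}\Big)E_\omega(y)\le E_\omega(y^\pm)\le\Big(1+\frac1{30\sqrt M}\Big)E_\omega(y),\tag{3.2}$$

$$\Big|\sum_ic_ig_i(\omega)(y_i^+-y_i)\Big|\le\frac{E_\omega(y)}{30\sqrt M}.\tag{3.3}$$

Repeated halving rounds an arbitrary fractional vector. We use this both to choose the seat counts and to remove one panel when $m$ is odd.

**Lemma 3.3 (Rounding).** *Let $y\in[0,1]^{n'}$ have $D(y)\ge2\Lambda/\beta$, and let $b\in\mathbb Z^{d+1}$ satisfy $\|b-Ay\|_\infty<1$. There is $x\in\{0,1\}^{n'}$ with $Ax=b$, agreeing with $y$ on its integral coordinates, such that*

$$\Big|\sum_ic_ig_i(\omega)(x_i-y_i)\Big|\le\frac{E_\omega(y)}6\quad\text{for all }\omega\in\mathcal N.$$

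### 3.2 Smoothed Pools

In a smoothed pool, all reasonably spread marginals are diverse simultaneously. The quotas and marginals may therefore be chosen after seeing the pool.

**Lemma 3.4.** *Consider a $\delta$-smoothed pool with $\delta^2n\ge C'd\log n$. With probability at least $1-e^{-\delta^2n/200}$, the following holds for all $\eta\in(0,1/2]$ and $\pi\in[0,1]^n$. If $\pi_i\in[\eta,1-\eta]$ for all but $\delta^2n/50$ individuals, then*

$$\mathrm{div}(\pi)\ge\eta\delta^2n/800.$$

For fixed $\delta$ and $\varepsilon$, and $\eta=\Omega(k/n)$, Theorem 3.2 thus applies once $k$ exceeds a constant times $d\log n$.

### 3.3 Lower Bounds

When $n=\Theta(k)$, the sufficient panel size just obtained is $O(d\log d)$. This order is optimal.

**Proposition 3.1.** *Fix an integer $\rho\ge2$. Let $k=\lfloor d\ln d/(3\ln(e\rho))\rfloor$ and $n=\rho k$, and give every individual $d$ independent uniform binary features. Set each pair of quotas to the floor and ceiling of the proportional share, so that $\pi\equiv k/n$ is fractionally feasible. With probability tending to 1 as $d\to\infty$, no feasible panel exists.*

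We next show that diversity cannot be replaced by a bound on the number of features. We state these bounds for Maximin loss, which is at most the marginal discrepancy $\|\pi^*-\bar\pi\|_\infty$ from any Maximin-optimal $\pi^*$.

**Theorem 3.3.** *For every $\varepsilon\in(0,1/2)$ and infinitely many $k$, there is an instance with $O(\varepsilon^{-3}\log k)$ binary features and $\mathrm{Maximin}(p^*)=1/2$ in which every uniform lottery has Maximin loss at least*

- *$k^{-\varepsilon}/\sqrt m$, for every $m\le k^{1-\varepsilon}$, and*
- *$k^{1/2-\varepsilon}/m$, for infinitely many $m$.*

*Consequently, over all $m$ and all instances with $d$ binary features, the supremum of $m$ times the smallest attainable Maximin loss is $2^{\Theta(d)}$.*

Thus, even with logarithmically many features, lotteries of size up to $k^{1-\varepsilon}$ may do little better than independent sampling. In the construction, individuals are grid points and the quotas prescribe the first two moments of the selected points. These few constraints force the points to form a hyperplane, and short lists of hyperplanes cannot be balanced.

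For many-valued features there is a sharp transition. The first half of the next theorem follows from classical polyhedral theory.

**Theorem 3.4.** *If $|F|\le2$, then for every realizable $\pi$ and every $m$, some uniform lottery has $\|\pi-\bar\pi\|_\infty<1/m$. For $|F|=3$ and infinitely many $k$, there is an instance in which, for infinitely many $m$, every uniform lottery has Maximin loss at least $\sqrt k/(14m)$.*

## 4 Theoretical Bounds on Fairness Loss

In this section the pool is as in Lemma 3.4, and we condition on the event of that lemma. The results hold simultaneously for all $k\le\delta^2n/200$, all quotas, and all $m\ge3$. Let

$$\lambda=\max\{\min_i\pi_i:\ \pi\text{ is fractionally feasible}\}.$$

This is the value of a small linear program, and $\lambda\ge\mathrm{Maximin}(p^*)$.

### 4.1 Maximin and Leximin

**Theorem 4.1.** *Let $0<\varepsilon\le1/2$ and suppose that $\lambda n\ge C''d\log n/(\varepsilon\delta^2)$. Then $\mathrm{Maximin}(p^*)=\lambda$, and some uniform lottery matches the Leximin-optimal marginals $\pi^*$ with*

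$$\|\pi^*-\bar\pi\|_\infty<\frac{1+\varepsilon}m.$$

*In particular, its Maximin loss is less than $(1+\varepsilon)/m$.*

*Proof.* Let $\pi^\circ$ be Leximin-optimal among fractionally feasible vectors. All its entries are at least $\lambda$, and at most $2k\le\delta^2n/100$ of them exceed $1/2$. Lemma 3.4 gives $\mathrm{div}(\pi^\circ)\ge\lambda\delta^2n/800$, so Theorem 3.2 applies. It shows that $\pi^\circ$ is realizable, hence equal to $\pi^*$, and it provides the lottery. ∎

If the quotas allow everyone a fraction $\gamma$ of the average probability $k/n$, the hypothesis holds whenever $k\ge C''d\log n/(\gamma\varepsilon\delta^2)$.

The constant 1 cannot be improved, because $\mathrm{Maximin}(\bar p)\le\lfloor m\lambda\rfloor/m$. For example, if $\lambda=k/n$ and $mk\equiv-1\pmod n$, every uniform lottery loses at least $(1-1/n)/m$.

**Verifying fairness.** The equality $\mathrm{Maximin}(p^*)=\lambda$ makes optimality publicly checkable. Organizers publish a number $y_0$ and one price $y_{f,v}$ per feature value. From the anonymized feature vectors, an observer computes

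$$s_i=y_0+\sum_fy_{f,f(i)},\qquad B=y_0k+\sum_{f,v}\max(y_{f,v}l_{f,v},\,y_{f,v}u_{f,v}).$$

Every feasible panel has total score at most $B$. Taking expectations, every panel distribution $p$ satisfies

$$\mathrm{Maximin}(p)\sum_i\max(s_i,0)\ \le\ B+\sum_i\max(-s_i,0).$$

Linear programming duality supplies prices for which this inequality reads $\mathrm{Maximin}(p)\le\lambda$. The observer then counts appearances on the published list and confirms that everyone has probability above $\lambda-(1+\varepsilon)/m$.

### 4.2 Nash Welfare

The Nash Welfare bound in [10] decays as $1/m$. Because Theorem 3.2 preserves tight constraints, the first-order loss vanishes in our setting.

**Theorem 4.2.** *Suppose that $\lambda n\ge C''d\log n/\delta^4$. Let $p^*$ be NW-optimal, with smallest marginal $\pi^*_{\min}$. For every $m\ge3/\pi^*_{\min}$, some uniform lottery satisfies*

$$\mathrm{NW}(\bar p)\ge\Big(1-\frac{9}{4(m\pi^*_{\min})^2}\Big)\mathrm{NW}(p^*).$$

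*Proof.* Let $\pi^\circ$ maximize $\sum_i\log\pi_i$ among fractionally feasible vectors. First-order optimality gives $\sum_i\pi_i/\pi_i^\circ\le n$ for every such vector $\pi$, so $\sum_i\lambda/\pi_i^\circ\le n$. Hence at most $\delta^2n/100$ entries of $\pi^\circ$ are below $\eta=\delta^2\lambda/100$. At most $2k\le\delta^2n/100$ entries exceed $1/2$. By Lemma 3.4, Theorem 3.2 applies with $\varepsilon=1/2$. In particular, $\pi^\circ=\pi^*$.

Put $t_i=(\bar\pi_i-\pi_i^*)/\pi_i^*$. Tight constraints remain tight, so small moves from $\pi^*$ in both directions $\pm(\bar\pi-\pi^*)$ are fractionally feasible. Therefore $\sum_it_i=0$. Also $|t_i|\le3/(2m\pi^*_{\min})\le1/2$. Averaging $\ln(1+t_i)\ge t_i-t_i^2$ and using $e^{-x}\ge1-x$ proves the claim. ∎

## 5 Discussion

On diverse pools, a public lottery costs essentially only the rounding of probabilities to multiples of $1/m$, even under exact quotas. A small number of features gives no such guarantee.

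Our results have three limitations. First, the constants are large, and the diversity condition requires $\Omega(d\log n)$ expected seats for every feature value. The theorems therefore explain small losses asymptotically, and do not cover the particular instances in [10]. Second, the proof finds each split by rejection sampling, with a running time bound that is polynomial only for fixed $d$. Third, we have shown the panel-size threshold to be optimal only for $n=\Theta(k)$. Much larger pools may permit smaller panels.

## A Omitted Proofs from Sections 3.1 and 3.2

To reserve the letter $\pi$ for marginals, write $\chi(x)=\cos(180^\circ\cdot x)$. We use the elementary bounds

$$|\chi(x)|\le e^{-4\|x\|_{\mathbb T}^2},\qquad\chi(x)\ge1-5x^2,\qquad8\|x\|_{\mathbb T}^2\le1-\chi(2x)\le20\|x\|_{\mathbb T}^2.$$

We also use the Prékopa–Leindler inequality (see [12]): if nonnegative integrable functions on Euclidean space satisfy $h((x+y)/2)\ge\sqrt{f(x)g(y)}$ for all $x,y$, then $\int h\ge(\int f\int g)^{1/2}$.

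### A.1 Proof of Lemma 3.1

Put $T=C_0d\log n$ and $G(\omega)=\prod_j|\chi(\langle\omega,a_j\rangle)|$. For $\omega=(\phi,\theta)$, use the Euclidean norm $|\omega|^2=\phi^2/d+\|\theta\|_2^2$. By Cauchy–Schwarz,

$$\langle\omega,u\rangle^2\le2d\,|\omega|^2\quad\text{for all }u\in\{0,\pm1\}^{d+1}.\tag{A.1}$$

**Step 1: Decay.** We claim that for $\omega\in Q$,

$$\sum_jg_j(\omega)\ge\tfrac T2\min(1,|\omega|^2),\qquad\text{and hence}\qquad G(\omega)\le e^{-2T\min(1,|\omega|^2)}.\tag{A.2}$$

If $\|\theta\|_2\ge1/4$, then $\omega$ is a test and the claim holds. Otherwise, for $\omega\neq0$, there are two cases.

- Suppose $|\phi|\le2\sqrt d\|\theta\|_2$. For $h=\lfloor1/(2\|\theta\|_2)\rfloor$ we have $\|h\theta\|_2\in(1/4,1/2]$, so $h\omega$ is a test. Since $\|hx\|_{\mathbb T}\le h\|x\|_{\mathbb T}$, the sum is at least $T/h^2\ge4T\|\theta\|_2^2\ge\frac45T|\omega|^2$.
- Suppose $|\phi|>2\sqrt d\|\theta\|_2$. Each $|\langle\omega,a_j\rangle|$ lies between $|\phi|/2$ and $3|\phi|/2$. As $|\phi|\le1/2$, this gives $g_j(\omega)\ge\phi^2/4$. The hypothesis forces $t\ge4T$, so the sum is at least $T\phi^2\ge\frac45T|\omega|^2$.

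Applying (A.2) to small multiples of $\omega$ also gives

$$\sum_j\langle\omega,a_j\rangle^2\ge\tfrac T2|\omega|^2\quad\text{for all }\omega\in\mathbb R^{d+1}.\tag{A.3}$$

**Step 2: Cells.** The vector $(\sum_j\sigma_ja_j-r)/2$ is integral, so Fourier inversion gives

$$\Pr\Big[\sum_j\sigma_ja_j=r\Big]=\int_Q\chi(\langle\omega,r\rangle)\prod_j\chi(\langle\omega,a_j\rangle)\,d\omega.\tag{A.4}$$

The integrand is $\mathbb Z^{d+1}$-periodic. For $z\in\mathbb Z^t$, define the convex cell

$$K_z=\{\omega\in\mathbb R^{d+1}:|\langle\omega,a_j\rangle-z_j|<1/2\text{ for all }j\}.$$

The nonempty cells partition space up to a null set. By (A.3), they are bounded and integer translations act freely on them. We may therefore integrate in (A.4) over one cell from each orbit. Choose $K_0$ from its orbit. From every other orbit, choose a cell $K_z$ on which $G$ attains its maximum at a point $\omega_z\in Q$. The maximum is attained because $G$ vanishes on cell boundaries. Let $Z$ be the set of these indices $z\ne0$.

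Put $W=\int_{K_0}G$. We claim that every convex subset $K$ of a cell satisfies

$$\int_KG\le W\sup_KG.\tag{A.5}$$

For $x,y\in(-\frac12,\frac12)$, the cosine addition formula gives $\chi(x)\chi(y)\le\chi(\frac{x+y}2)^2\chi(\frac{x-y}2)^2$. Thus for $\omega,\omega'\in K$,

$$\sqrt{G(\omega)G(\omega')}\le G\Big(\frac{\omega+\omega'}2\Big)G\Big(\frac{\omega-\omega'}2\Big).$$

Here $(\omega+\omega')/2\in K$ and $(\omega-\omega')/2\in K_0$. Since $G$ is even, Prékopa–Leindler applied to $G\mathbf 1_K$, $G\mathbf 1_{-K}$ and $(\sup_KG)\,G\mathbf 1_{K_0}$ proves (A.5).

**Step 3: The noncentral cells.** We show that $\sum_{z\in Z}G(\omega_z)\le1/10$. Let $\eta=1/40$. Say that $\omega'$ *covers* $\omega$ if $|\langle\omega-\omega',a_j\rangle|\le\eta$ for all $j$. For every fixed $\omega'$,

$$\sum_{z\in Z:\ \omega'\text{ covers }\omega_z}\sqrt{G(\omega_z)}\le1.\tag{A.6}$$

Indeed, suppose that exactly $s$ of the numbers $\langle\omega',a_j\rangle$ lie within $\eta$ of $\mathbb Z+\frac12$. Each of these indices allows two values of $z_j$, and contributes a factor of at most $1/4$ to $G(\omega_z)$. All other $z_j$ are determined. So the sum has at most $2^s$ terms, each at most $2^{-s}$.

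For $z\in Z$, some $|\langle\omega_z,a_j\rangle|$ exceeds $1/2$, so $|\omega_z|^2\ge1/(8d)$ by (A.1). For an integer $1\le h<8d$, consider the shell $h/(8d)\le|\omega|^2<(h+1)/(8d)$. We cover it by the perceptron argument [18].

Let $a_j^*$ represent the functional $\langle\cdot,a_j\rangle$ in the inner product of $|\cdot|$, so that $|a_j^*|^2\le2d$. Start from $\omega'=0$. While some $j$ has $|\langle\omega-\omega',a_j\rangle|>\eta$, add $\pm\eta a_j^*/(2d)$ to $\omega'$, with the sign of that inner product. Each step decreases $|\omega-\omega'|^2$ by at least $\eta^2/(2d)$, so there are at most $400(h+1)\le800h$ steps. The shell is therefore covered by at most $(2t+1)^{800h}$ points.

The points of $Q$ with $|\omega|\ge1$ are covered by a grid of $(40(d+1))^{d+1}$ points. Combining (A.2) and (A.6),

$$\sum_{z\in Z}G(\omega_z)\le\sum_{h\ge1}(2t+1)^{800h}e^{-Th/(8d)}+(40(d+1))^{d+1}e^{-T}\le\frac1{10}$$

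for large $C_0$. By (A.5), the noncentral cells contribute at most $W/10$ in absolute value to (A.4).

**Step 4: The central cell.** On each of the two convex sets $K_0\cap\{\pm\langle\omega,r\rangle>1/3\}$, (A.1) and (A.3) give $G\le e^{-T/(9d)}\le1/20$. By (A.5), their total $G$-mass is at most $W/10$. On the rest of $K_0$, the integrand of (A.4) is at least $G/2$. The probability is therefore at least

$$W\Big(\frac12\cdot\frac9{10}-\frac1{10}-\frac1{10}\Big)=\frac W4.$$

Finally, the cube $\|\omega\|_\infty\le1/(4t(d+1))$ lies in $K_0$, and on it $G\ge(1-5/(16t^2))^t\ge1/2$. Thus $W/4\ge\frac18(2t(d+1))^{-(d+1)}\ge n^{-C_0d}$. ∎

### A.2 Proof of Lemma 3.2

Call $i$ *active* if $0<z_i<2M$. Define independent random variables $\xi_i$ as follows:

- $\xi_i=0$ if $i$ is inactive;
- $\xi_i$ is one uniform sign if $z_i$ is odd;
- $\xi_i$ is the sum of two independent uniform signs otherwise.

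Set $z^\pm=(z\pm\xi)/2$. Both vectors lie in $\{0,\dots,M\}^{n'}$.

For active $i$ we have $1/(4M)\le w(y_i)\le1/4$. Hence

$$4E_\omega(y)\le\sum_{i\text{ active}}g_i(\omega)\le4ME_\omega(y).\tag{A.7}$$

List the profile $a_i$ once for each sign in $\xi_i$. This list has at most $4n$ entries, and its sum is congruent to $Az$ modulo 2. By (A.7) and (3.1), it satisfies the hypothesis of Lemma 3.1 when $C_1$ is large. Therefore $\Pr[A\xi=r]\ge n^{-C_0d}$.

Fix $\omega\in\mathcal N$ and write $E=E_\omega(y)$. We have

$$\mathbb E\,w(y_i^\pm)=w(y_i)-\frac{\mathbb E\xi_i^2}{4M^2},\qquad\mathbb E\xi_i^2\le\min(z_i,2M-z_i)\le4Mw(y_i).$$

So $E_\omega(y^+)$ and $E_\omega(y^-)$ have means in $[(1-1/M)E,\,E]$, while the sum in (3.3) has mean zero.

Each of these three quantities is a sum of independent terms. The $i$th term is constant if $i$ is inactive, and otherwise ranges over an interval of length at most $2g_i(\omega)/M$. By (A.7), the squared lengths sum to at most $16E/M$. By Hoeffding's inequality, each quantity deviates from its mean by more than $E/(30\sqrt M)$ with probability at most $2e^{-E/7200}$.

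For large $C_1$ we have $6|\mathcal N|e^{-\Lambda/7200}\le\frac12n^{-C_0d}$. So some outcome has $A\xi=r$ and none of these deviations. This gives (3.3) and the upper bound in (3.2). The lower bound is trivial for $M=1$. For $M\ge2$ it follows from $1/M+1/(30\sqrt M)\le1/\sqrt M$. ∎

### A.3 Proof of Lemma 3.3

We round one binary digit at a time, as in [16]. For a large integer $L$, let $z^{(L)}=\lfloor2^Ly\rfloor$. We construct $z^{(\ell)}\in\{0,\dots,2^\ell\}^{n'}$ for $\ell=L-1,\dots,0$. Write

$$y^{(\ell)}=2^{-\ell}z^{(\ell)},\qquad R_\ell=2^\ell b-Az^{(\ell)}.$$

Since $y^{(L)}\to y$, for large $L$ we have $\|R_L\|_\infty<2^L$ and $D(y^{(L)})\ge\Lambda/\beta$.

Given $z^{(\ell)}$ with $\ell\ge1$, let $r$ be zero on the even coordinates of $R_\ell$, and equal to the sign of $R_\ell$ on the odd ones. Then $r\equiv R_\ell\equiv Az^{(\ell)}\pmod 2$. Apply Lemma 3.2 with $M=2^{\ell-1}$, and put $z^{(\ell-1)}=z^+$. The lemma applies because all earlier steps used distinct powers of two $M\ge2$, so that $D(y^{(\ell)})\ge\beta D(y^{(L)})\ge\Lambda$.

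We have $R_{\ell-1}=(R_\ell-r)/2$, so $\|R_{\ell-1}\|_\infty\le\|R_\ell\|_\infty/2$. Thus the integer vector $R_0$ is zero, and $x=z^{(0)}$ satisfies $Ax=b$. Coordinates of $y$ equal to 0 or 1 never change.

Finally, $\sum_{j\ge0}2^{-j/2}<3.42$. By (3.2), $E_\omega(y^{(\ell)})\le e^{3.42/30}E_\omega(y^{(L)})$ for all $\ell$. Summing (3.3) gives

$$\Big|\sum_ic_ig_i(\omega)(x_i-y_i^{(L)})\Big|\le0.13\,E_\omega(y^{(L)}).$$

As $0.13<1/6$ and $\mathcal N$ is finite, the claim follows for sufficiently large $L$. ∎

### A.4 Proofs of Theorems 3.1 and 3.2

Let $\pi$ be fractionally feasible and let $M\ge1$ be an integer. For each feature $f$, round each number $M\sum_{i:f(i)=v}\pi_i$ to its floor or ceiling so that their total stays $Mk$. Let $b\in\mathbb Z^{d+1}$ consist of $Mk$ followed by the rounded non-reference counts. We call $b$ an *$M$-target* for $\pi$. It satisfies $\|b-MA\pi\|_\infty<1$. Since the quotas are integers, $s/M$ is fractionally feasible whenever $s\in\{0,\dots,M\}^n$ and $As=b$.

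**Proof of Theorem 3.1.** We prove the conclusion under the weaker hypothesis

$$D(\pi)\ge2\Lambda/\beta^3.\tag{A.8}$$

We split recursively, as is done for multicolor discrepancy [7]. A subproblem is a pair $(s,m)$ with $s$ integral and $y=s/m$ fractionally feasible. The task is to write $s$ as a sum of $m$ feasible panels. If $m=1$, there is nothing to do. Suppose that $m\ge2$ and $D(y)\ge2\Lambda/\beta$.

*Even $m=2M$.* Let $b$ be an $M$-target for $y$. Then $r=2b-As$ lies in $\{0,\pm1\}^{d+1}$ and is congruent to $As$ modulo 2. Lemma 3.2 gives $s=s^++s^-$ with $As^+=b$. In both parts, each feature count is the floor or ceiling of half the count in $s$. Hence $(s^+,M)$ and $(s^-,M)$ are subproblems, and

$$D(s^\pm/M)\ge(1-M^{-1/2})D(y).\tag{A.9}$$

*Odd $m\ge3$.* We remove one panel $x$. For $0<s_i<m$ and $x_i\in\{0,1\}$, linear interpolation gives

$$w\Big(\frac{s_i-x_i}{m-1}\Big)=\Big(1-\frac1{(m-1)^2}\Big)w(y_i)+\frac{c_i}{m-1}(x_i-y_i)\tag{A.10}$$

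for some $c_i\in[-1,1]$ that does not depend on $x_i$. The slope is bounded because $w$ is 1-Lipschitz on $[0,1]$. To check the constant term, let $x_i$ be Bernoulli with mean $y_i$. Then $(s_i-x_i)/(m-1)$ has mean $y_i$ and variance $w(y_i)/(m-1)^2$. For $s_i\in\{0,m\}$, put $c_i=0$. Then (A.10) holds when $x_i=y_i$.

Apply Lemma 3.3 to $y$, these coefficients, and a 1-target. It yields a feasible panel $x$ with $0\le s_i-x_i\le m-1$ for all $i$.

Suppose that a feature count in $s$ is $mq+j$ with $0\le j<m$. Its count in $x$ is $q$, or possibly $q+1$ if $j>0$. So its count in $s-x$ lies between $(m-1)q$ and $(m-1)\lceil q+j/m\rceil$. Hence $(s-x,m-1)$ is a subproblem. By (A.10) and Lemma 3.3,

$$D\Big(\frac{s-x}{m-1}\Big)\ge\Big(1-\frac1{(m-1)^2}-\frac1{6(m-1)}\Big)D(y)\ge\Big(1-\frac1m\Big)D(y).\tag{A.11}$$

*The recursion never gets stuck.* Consider a path from the root to a subproblem with at least two panels. The values of $M$ used in (A.9) along this path are at least 2, and successive values differ by a factor of at least 2. The product of the corresponding factors is therefore at least $\beta$. The same is true of the values of $m$ and the factors in (A.11). By (A.8), the subproblem has $D\ge2\Lambda/\beta$, as required. ∎

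**Proof of Theorem 3.2.** For each individual $i$, choose an interval $[\alpha_i,\alpha_i+h_i]\subseteq[0,m]$ with integer endpoints that contains $m\pi_i$:

- if $|m\pi_i-j|<\varepsilon$ for an integer $1\le j\le m-1$, take $[j-1,j+1]$, so that $h_i=2$;
- otherwise, take an interval of length $h_i=1$.

Every point of this interval is at distance less than $1+\varepsilon$ from $m\pi_i$.

Form a list of at most $2n$ profiles, with $h_i$ copies of $a_i$. Give each copy the value $y_i=(m\pi_i-\alpha_i)/h_i$. We claim that

$$\varepsilon\,w(\pi_i)\le h_iw(y_i)\le m\,w(\pi_i).\tag{A.12}$$

For the upper bound, the function $uv/(u+v)$ is nondecreasing in both arguments. Compare its values at $(m\pi_i-\alpha_i,\ \alpha_i+h_i-m\pi_i)$ and $(m\pi_i,\ m-m\pi_i)$.

For the lower bound, recall that $w\le1/4$. If $h_i=2$, then $y_i\in[1/4,3/4]$ and $2w(y_i)\ge3/8$. If $h_i=1$ and $y_i\in[\varepsilon,1-\varepsilon]$, then $w(y_i)\ge\varepsilon/2$. In the remaining case, either $y_i=m\pi_i<1/2$ or $1-y_i=m(1-\pi_i)<1/2$, so $w(y_i)\ge w(\pi_i)$. This proves (A.12).

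Consequently $\varepsilon E_\omega(\pi)\le E_\omega(y)\le mE_\omega(\pi)$, where $E_\omega(y)$ is computed on the list of copies.

On $[\alpha_i,\alpha_i+h_i]$, the concave function $s\mapsto w(s/m)$ lies above its chord. The chord has slope $c_i/m$ for some $c_i\in[-1,1]$. By (A.12), its value at $m\pi_i$ is

$$w(\pi_i)-\frac{h_i^2w(y_i)}{m^2}\ge\Big(1-\frac{h_i}m\Big)w(\pi_i)\ge\frac{w(\pi_i)}3.$$

Let $b$ be an $m$-target for $\pi$. Apply Lemma 3.3 to the list of copies, with target $b-A\alpha$ and coefficient $c_i$ on each copy of $i$. Let $s_i$ be $\alpha_i$ plus the number of selected copies of $i$. Then $As=b$ and $|s_i-m\pi_i|<1+\varepsilon$. For every $\omega\in\mathcal N$,

$$E_\omega(s/m)\ge\frac{E_\omega(\pi)}3-\frac{E_\omega(y)}{6m}\ge\frac{E_\omega(\pi)}6.$$

If $C\ge12C_1/\beta^3$, then the application of Lemma 3.3 was valid and $s/m$ satisfies (A.8). The previous proof now gives a lottery with $\bar\pi=s/m$.

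If a quota is tight at $\pi$, then $m$ times its count is an integer, which the target preserves. If $\pi_i\in\{0,1\}$, then $y_i$ is integral and is preserved too. Finally, the set of realizable vectors is closed, so letting $m\to\infty$ shows that $\pi$ is realizable. ∎

### A.5 Proof of Lemma 3.4

Let $\mathrm e(x)$ be the unit complex number of argument $360^\circ\cdot x$. Fix a test $\omega=(\phi,\theta)$ and one of the product distributions. Consider a feature with value probabilities $p_v\ge\delta$, and set $\theta_v=0$ at its reference value. Keeping only the pairs that involve the reference value,

$$\Big|\sum_vp_v\mathrm e(\theta_v)\Big|^2=1-\sum_{v,v'}p_vp_{v'}\big(1-\chi(2\theta_v-2\theta_{v'})\big)\le1-16\delta^2\sum_v\|\theta_v\|_{\mathbb T}^2.$$

Multiplying over the features gives $|\mathbb E\,\mathrm e(\langle\omega,a_i\rangle)|\le e^{-\delta^2/2}$, and this bound passes to mixtures. Since $\delta\le1/2$,

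$$\mathbb E\,g_i(\omega)\ge\frac{1-e^{-\delta^2/2}}{20}\ge\kappa:=\frac{\delta^2}{50}.$$

The $g_i(\omega)$ are independent and lie in $[0,1/4]$. By a Chernoff bound, their sum is below $\kappa n/2$ with probability at most $e^{-\kappa n/2}$. For large $C'$, a union bound over $\mathcal N$ and (3.1) show that, with probability at least $1-e^{-\kappa n/4}$, every test has $\sum_ig_i(\omega)\ge\kappa n/2-1$.

Deleting any $\kappa n$ individuals leaves a sum of at least $\kappa n/4-1\ge\kappa n/8$. Each remaining individual has $w(\pi_i)\ge\eta/2$. Hence $\mathrm{div}(\pi)\ge\eta\kappa n/16$. ∎

## B Omitted Proofs from Section 3.3

### B.1 Proof of Proposition 3.1

Fix a set of $k$ individuals and a feature. Let $X$ and $X'$ count the ones inside and outside the set. Feasibility requires $|X-(X+X')/\rho|<1$. Given $X'$, this allows at most four values of the binomial variable $X$, so it has probability at most $4/\sqrt k$. For large $d$, the expected number of feasible panels is therefore at most

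$$(e\rho)^k(4/\sqrt k)^d\le d^{d/3}d^{-d/2},$$

which tends to zero. ∎

### B.2 Proof of Theorem 3.3

We first encode integer equations by quotas, without creating individuals who have small marginals.

**Lemma B.1.** *Consider a solvable system of $J\ge1$ linear equations in $x\in\{0,1\}^\nu$, with integer coefficients of absolute value at most $2^B$, where $B\ge1$. There is an instance with $O(JB)$ binary features, panel size $\nu\le k=O(\nu JB)$, and a pool containing $[\nu]$, such that:*

1. *every feasible panel restricts to a solution on $[\nu]$;*
2. *every solution extends to a random feasible panel that contains each individual outside $[\nu]$ with probability at least $1/2$.*

*Proof.* Fix a solution $x^\circ$, and write an equation as $\sum_ic_i(x_i-x_i^\circ)=0$. Expand its coefficients in base $-2$, as $c_i=\sum_{h=0}^H(-2)^hc_{ih}$, with $c_{ih}\in\{0,1\}$ and $H=O(B)$. Put $X_h=\sum_ic_{ih}(x_i-x_i^\circ)$. The equation holds if and only if there are integer carries $z_h$ with

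$$X_h+z_{h-1}+2z_h=0\quad(0\le h\le H),\qquad z_{-1}=z_H=0.$$

For the "if" direction, multiply by $(-2)^h$ and sum. For the converse, take $z_h=(-2)^{-h-1}\sum_{g\le h}(-2)^gX_g$. These numbers are integers when the equation holds, and $|z_h|\le\nu$.

For $0\le h<H$, replace $2z_h$ by $z_h+z_h'$, and add the equations $z_h+z_h''=0$ and $z_h'+z_h''=0$. All coefficients are now 0 or 1. Represent each auxiliary variable by a block of $4\nu$ individuals, whose value is the number selected minus $3\nu$. Every equation becomes an exact quota on one binary feature. In any solution, between $2\nu$ and $4\nu$ members of each block are selected.

Let $\nu'$ be the number of individuals so far. Add a block of $2\nu'$ individuals whose features are all zero, and set $k=2\nu'$. At least half of this block is selected as well. Choosing the required number uniformly from each block proves the second property. ∎

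**Construction.** Let $R=\lceil5/\varepsilon\rceil$ and let $q$ be a large integer. Put

$$S=\{0,\dots,q-1\}^R,\qquad N=q^R,\qquad Y=Rq^2,\qquad U=S\times\{0,\dots,Y-1\}.$$

For $s\in S$, let $\Gamma_s=\{(x,\langle s,x\rangle):x\in S\}\subseteq U$. Incidence systems of this kind are a known source of large discrepancy [5]. We must enforce them with few quotas, and turn their discrepancy into Maximin loss.

The *moments* of a set $P\subseteq U$ are the sums over $P$ of the monomials of degree at most two in $(x,y)$. If $P$ has the same moments as $\Gamma_s$, then $|P|=N$ and

$$\sum_{(x,y)\in P}(y-\langle s,x\rangle)^2=0,$$

so $P=\Gamma_s$. Taking complements, $U\setminus\Gamma_s$ is also determined by its moments.

Let $s^{(0)}=s$. For $1\le j\le R$, obtain $s^{(j)}$ by adding 1 modulo $q$ to the $j$th digit of $s$. Take copies $U_j$ and $U_j'$ of $U$ for $0\le j\le R$, with one 0/1 variable for each point. A *state* $(s,\sigma)\in S\times\{+1,-1\}$ selects from $U_j$ the set

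$$\Gamma_s\ \text{ if }\sigma=+1,\qquad U\setminus\Gamma_{s^{(j)}}\ \text{ if }\sigma=-1.$$

From $U_j'$ it selects the complementary set, following the twin device of [10]. Under a uniformly random state, every point is selected with probability exactly $1/2$.

We now describe the states by linear equations. For each pair of digit positions $g<h$, introduce a table of $2q^2$ binary *selector* variables, one for each possible value of $(\sigma,s_g,s_h)$. Require each table to sum to 1, and require the tables to agree on $\sigma$ and on shared digits. These $O(R^2)$ equations make the selectors encode exactly one state.

Every moment of $\Gamma_s$ is an integer polynomial of degree at most two in $s$. So every moment prescribed by a state is a sum of integer functions of triples $(\sigma,s_g,s_h)$, and hence a linear form in the selectors. Equate each moment of the selected set in each copy with the corresponding form.

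This gives $O(R^3)$ equations in $\nu=O(R^2q^{R+2})$ variables, with coefficients of size $q^{O(R)}$. Since the moments determine the sets, the solutions correspond exactly to the states. Finally, replace each selector variable by its complement. Under a uniformly random state, every variable now has mean at least $1/2$.

Lemma B.1 gives an instance with $O(R^4\log q)$ binary features. For large $q$ we have $q^R\le k\le q^{R+3}$, so the number of features is $O(R^3\log k)$. A uniformly random state gives everyone probability at least $1/2$, and twins cannot both do better. Hence $\mathrm{Maximin}(p^*)=1/2$.

**Analysis.** Take a uniform lottery with Maximin loss $\Delta/m$. Because of the twins, every point appears on between $m/2-\Delta$ and $m/2+\Delta$ panels. Let $c_\pm(s)$ count the panels in state $(s,\pm1)$, and let $m_\pm=\sum_sc_\pm(s)$. The number of appearances of $(x,y)\in U_j$ is

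$$\sum_sc_+(s)\mathbf 1[y=\langle s,x\rangle]+m_--\sum_sc_-(s)\mathbf 1[y=\langle s^{(j)},x\rangle].$$

Let $\zeta=\mathrm e(1/q)$ and $\hat c_\pm(x)=\sum_sc_\pm(s)\zeta^{\langle s,x\rangle}$. Multiply the count above by $\zeta^y$ and sum over $y$. Constants cancel because $q$ divides $Y$. With the convention $x_0=0$, we obtain

$$|\hat c_+(x)-\zeta^{x_j}\hat c_-(x)|\le Y\Delta\qquad(0\le j\le R).$$

For $x\ne0$, compare $j=0$ with an index $j$ such that $x_j\ne0$. Since $|1-\zeta^{x_j}|\ge4/q$, this gives $|\hat c_\pm(x)|\le qY\Delta/2$. For $x=0$ we get $|m_\pm-m/2|\le Y\Delta/2$. Parseval's identity on $\mathbb Z_q^R$ now yields

$$\sum_{\sigma,s}\Big(c_\sigma(s)-\frac m{2N}\Big)^2\le\frac{(qY\Delta)^2}2.$$

The counts are integers. If $m\le N$, the left side is therefore at least $m-m^2/(2N)\ge m/2$. If $m$ is an odd multiple of $N$, it is at least $N/2$. In both cases,

$$\Delta\ge\frac{\sqrt{\min(m,N)}}{Rq^3}.$$

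For large $q$ we have $Rq^3\le k^{3.5/R}$ and $N\ge k^{1-3/R}$. Since $5/R\le\varepsilon$, both stated bounds follow.

Fixing $\varepsilon=1/4$, and duplicating features if necessary, gives the lower bound $2^{\Omega(d)}$ for all large $d$. For the upper bound, [10, Corollary 4.1] gives Maximin loss $O(\sqrt{|\mathcal C|\log|\mathcal C|})/m$ when the pool has $|\mathcal C|$ distinct feature vectors, and here $|\mathcal C|\le2^d$. ∎

### B.3 Proof of Theorem 3.4

**Two features.** Let $P$ be the polytope of fractionally feasible vectors. Its quota and size constraints form two laminar families, so its constraint matrix is totally unimodular. Hence $mP$ contains an integer vector $s$ with $\lfloor m\pi\rfloor\le s\le\lceil m\pi\rceil$. Baum and Trotter [3] show that, for a polytope defined by a totally unimodular system with integral right-hand sides, every integer vector in $mP$ is a sum of $m$ integer vectors in $P$. Applying this to $s$ gives the lottery.

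**Three features.** Let $N=2^r$ with $r\ge2$, and take a Boolean variable $b_x$ for each nonzero $x\in\mathbb F_2^r$. For each $x$ of weight at least two, choose a unit vector $e$ in its support and require $b_x=b_e\oplus b_{x+e}$. The solutions are the $N$ linear functions $b_x=\langle s,x\rangle$. Express each constraint by four clauses of three literals each. Let $k\le12N$ be the total number of literal occurrences.

For each occurrence, create a "true" and a "false" individual, representing the two values of its variable. Define the features as follows.

1. The two individuals of an occurrence share a value, with exact quota 1.
2. Order the occurrences of each variable cyclically. The "false" individual of one occurrence and the "true" individual of the next share a value, with exact quota 1.
3. The three individuals that satisfy the literals of a clause share a value, with lower quota 1. All other individuals share one unconstrained value.

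Feasible panels correspond exactly to the linear functions. The uniform distribution on them gives everyone probability $1/2=k/n$, which is optimal.

Suppose that a lottery uses the function $s$ exactly $c(s)$ times and has loss $\Delta/m$. Then $|\sum_sc(s)(-1)^{\langle s,x\rangle}|\le2\Delta$ for every $x\ne0$. As in the Hadamard argument of [10], Parseval's identity gives

$$\sum_s(c(s)-m/N)^2\le4\Delta^2.$$

If $m$ is an odd multiple of $N/2$, the left side is at least $N/4$. Hence $\Delta\ge\sqrt N/4\ge\sqrt k/14$. ∎
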